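# Instance-optimal dynamic matrix recovery from incomplete observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Temporal structure helps in recovering low-rank matrices, but the available guarantees concern particular estimators and dynamic models, and hold up to unspecified constants. We determine the best possible error exactly, for *every* sequence of low-rank matrices, when the dimensions grow while the rank and the number of time steps stay fixed. We also show that a single polynomial-time estimator, told nothing about the dynamics, attains this error to any prescribed accuracy. The results cover Gaussian *matrix sensing* at every sampling rate and positive noise level, and *matrix completion* in the high-noise regime. They give the sharp threshold for nontrivial recovery and the exact region of sampling rates that permit stable recovery. They also show that locally weighted smoothing can need arbitrarily many times more samples than necessary. The main new ingredient is a convexity inequality that rules out a computationally hard phase.

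## 1 Introduction

Let $X^1,\dots,X^d\in\mathbb R^{n_1\times n_2}$ have rank at most $r$, and let each be observed through its own noisy linear measurements,
$$y^t=\mathcal A^t(X^t)+\sigma_tz^t,\qquad y^t\in\mathbb R^{m_t}. \tag{1}$$
When the matrices are related, every $y^s$ carries information about $X^t$. Recommendation systems have long exploited this [10]. Xu and Davenport [20] asked how much accuracy and how many samples can be gained. They assumed a fixed column space with random-walk coefficients, and analyzed locally weighted matrix smoothing (LOWEMS), which fits one low-rank matrix to a weighted sum of the losses. Later work gives rates for smooth trajectories [5] and exact asymptotics for specific subspace trackers [19].

Three questions remain. What is the smallest achievable error? Can it be reached efficiently? How much must one know about the dynamics to reach it? We answer all three. The smallest error solves a finite system of equations determined by the relative geometry of the matrices. It is attainable in polynomial time, and knowing the dynamics is asymptotically of no value.

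An example with two square matrices shows what local weighting misses. Let $X^1=uv_1^T$ and $X^2=uv_2^T$ for unit vectors with $v_1\perp v_2$. Observe each at signal-to-noise ratio $\lambda$, normalized so that either matrix alone can be estimated nontrivially exactly when $\lambda>1$. No weighted average of the two has a better signal-to-noise ratio. Nevertheless, joint recovery is possible exactly when
$$\lambda\,\|X^1\otimes X^1+X^2\otimes X^2\|_2>1,\qquad\text{that is,}\qquad \lambda>1/\sqrt2 .$$

The main difficulty lies in matrix sensing. There, the unrecovered part of $X^t$ acts as noise, so progress at one time step improves the signal-to-noise ratio at the others. In sparse recovery, such feedback creates several equilibria, and known efficient algorithms stop at the worst one. We prove that for low-rank trajectories the equilibrium is always unique.

Our work builds on several lines of research.

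- For fully observed matrices in Gaussian noise, the limiting mutual information of several correlated views is known [4, 14]. Our function $\Psi$ is the Gaussian-prior case of those formulas.
- Spectral thresholds for related multi-view models are proved in [2, 22], and are predicted for dynamic networks in [8]. Our spectral step is a relative of the Bethe Hessian [16].
- For sensing a single matrix, replica predictions and message passing are studied in [15, 17]. Rigorous limits for quadratically many measurements are in [21].
- We borrow the reduction of sensing to denoising from [12], Gaussian conditioning from [3], and the area argument for optimality from [6, 13].

To our knowledge, the exact error for dynamic sensing, its efficient attainability, and the convexity behind both are new.

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius, operator and entrywise maximum norms, and $[d]=\{1,\dots,d\}$. Set $n=\sqrt{n_1n_2}$ and $\nu_i=n_i/n$, so that $\nu_1\nu_2=1$. Operations and semidefinite inequalities on pairs $M=(M_1,M_2)$ are componentwise, and $\operatorname{Tr}M=\nu_1\operatorname{tr}M_1+\nu_2\operatorname{tr}M_2$. Limits and $o(1)$ terms involving random quantities are in probability.

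## 2 Problem formulation

We let $n\to\infty$ with $d,r,\nu_1,\nu_2$ and a bound $R$ fixed. A *trajectory* is any sequence $(X^t)_{t\le d}$ with $\operatorname{rank}X^t\le r$ and $\|X^t\|_F\le R$. In (1), the entries of $\mathcal A^t(X)$ are $\langle A^t_j,X\rangle$. All the $A^t_j$ and $z^t_j$ are independent, and $z^t_j\sim\mathcal N(0,1)$.

No law of motion is assumed. With $k=rd$, every trajectory can be written as
$$X^t=UC_tV^T,\qquad U^TU=V^TV=I_k,\qquad C_t\in\mathbb R^{k\times k}.$$
We call $C=(C_t)$ the *core*. It records all singular values and the relative position of all singular vectors at all times.

Our benchmark is an oracle that knows the core. Let $\operatorname{mmse}_t(C)$ be the minimum of $\mathbb E\|\hat X^t-X^t\|_F^2$ over all estimators using all the observations, when $C$ is known and $U,V$ are independent uniformly random orthonormal frames.

This quantity lower bounds the worst-case risk over all rotations $(O_1X^tO_2^T)_t$ of a trajectory. Averaged over $C$, it also lower bounds the Bayes risk of every rotation-invariant dynamic model. One such model is that of [20], with a uniformly random subspace and a Gaussian initial state. Estimating the current matrix from past data is the case $t=d$.

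## 3 Recovery error bounds

For $\lambda\in(0,\infty)^d$, define a map on pairs of symmetric matrices by
$$\mathcal S[M]=\Big(\nu_2\sum_t\lambda_tC_tM_2C_t^T,\ \ \nu_1\sum_t\lambda_tC_t^TM_1C_t\Big).$$
Let $Q(\lambda)$ be the largest solution of
$$(I-Q)^{-1}=I+\mathcal S[Q],\qquad 0\preceq Q\prec I, \tag{2}$$
which exists by Appendix A, and put
$$\mathcal E_t(\lambda)=\|C_t\|_F^2-\operatorname{tr}(Q_1C_tQ_2C_t^T). \tag{3}$$
Both observation models rest on the following deterministic fact.

**Proposition 3.1.**

*(a) $\mathcal E$ is continuous in $(\lambda,C)$. We have $\mathcal E_t(\lambda)<\|C_t\|_F^2$ for some $t$ if and only if $\|\sum_t\lambda_tC_t\otimes C_t\|_2>1$.*

*(b) The map $\log\lambda\mapsto(\lambda_t\mathcal E_t(\lambda))_t$ is the gradient of a convex function. For all $\alpha_t,\sigma_t>0$, the system*
$$\lambda_t\big(\sigma_t^2+\mathcal E_t(\lambda)\big)=\alpha_t,\qquad t\in[d], \tag{4}$$
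*has exactly one solution $\lambda^*$.*

### 3.1 Matrix sensing setting

Here the $A^t_j$ have i.i.d. $\mathcal N(0,1)$ entries.

**Theorem 3.2.** *Suppose that $m_t/n\to\alpha_t>0$ and that $\sigma_t>0$ is fixed. Let $E_t(C)=\mathcal E_t(\lambda^*)$, where $\lambda^*$ solves (4).*

*(i) $\operatorname{mmse}_t(C)\to E_t(C)$, uniformly in $C$.*

*(ii) For every $\varepsilon>0$ there is a polynomial-time estimator, which is not given $C$, such that for all large $n$, all trajectories and all $t$,*
$$\mathbb E\|\hat X^t-X^t\|_F^2\le E_t(C)+\varepsilon .$$

Thus one efficient estimator matches the oracle on every trajectory at once.

The theorem also determines the sample complexity. For $T\subseteq[d]$, let
$$f(T)=\nu_1\dim\sum_{t\in T}\operatorname{col}(X^t)+\nu_2\dim\sum_{t\in T}\operatorname{row}(X^t).$$
To leading order, $nf(T)$ is the number of degrees of freedom of $(X^t)_{t\in T}$.

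**Corollary 3.3.**

*(a) Some $X^t$ can be estimated with asymptotically smaller error than by the zero matrix if and only if*
$$\Big\|\sum_t\frac{\alpha_t}{\sigma_t^2+\|X^t\|_F^2}\,X^t\otimes X^t\Big\|_2>1 .$$

*(b) Fix $C$ and $\alpha$, and let $\sigma_t=\sigma\to0$. If*
$$\sum_{t\in T}\alpha_t>f([d])-f(T^c)\quad\text{for every nonempty }T\subseteq[d], \tag{5}$$
*then $E_t=O(\sigma^2)$ for all $t$. If one of these inequalities is strictly reversed, then $\max_tE_t$ stays bounded away from zero.*

Condition (5) asks that each set of time steps receive more measurements than it has private degrees of freedom. Regions of this Slepian–Wolf form appear for jointly sparse vectors in [7], with exhaustive-search decoding. Here the whole region is reached in polynomial time. By adding a little noise, noiseless data satisfying (5) can be recovered to any fixed accuracy.

### 3.2 Matrix completion setting

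Now each $A^t_j$ equals $n\,e_ae_b^T$ for a uniformly random position $(a,b)$. We consider the regime
$$\frac{m_t}{n\log^5n}\to\infty,\qquad \frac{m_t}{n\sigma_t^2}\to\lambda_t\in(0,\infty), \tag{6}$$
in which each entry is very noisy and polylogarithmically many entries per row are enough. Following [20], we bound the spikiness. Call a trajectory *flat* if $\|X^t\|_\infty\le(\log^2n)/n$ for all $t$. A uniformly rotated trajectory is flat with probability tending to one.

**Theorem 3.4.** *Under (6), both conclusions of Theorem 3.2 hold with $E_t(C)=\mathcal E_t(\lambda)$, where (ii) is restricted to flat trajectories.*

For comparison, take $m_t=m$, $\sigma_t=\sigma$ and $\lambda_t=\lambda$. For fixed weights $w_t\ge0$ summing to one, the LOWEMS estimator [20, (9)] is
$$\hat X_w\in\arg\min\Big\{\sum_tw_t\|\mathcal A^t(X)-y^t\|_2^2:\ \operatorname{rank}X\le r,\ \|X\|_\infty\le\tfrac{\log^2n}{n}\Big\}.$$
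Define
$$\rho_{\rm opt}=\Big\|\sum_tX^t\otimes X^t\Big\|_2,\qquad \rho_{\rm avg}=\max_{\|w\|_2=1}\Big\|\sum_tw_tX^t\Big\|_2^2 .$$
By Theorem 3.4, nontrivial recovery is possible exactly when $\lambda\rho_{\rm opt}>1$.

**Theorem 3.5.** *Assume (6) and consider flat trajectories with a fixed core. If $\lambda\rho_{\rm avg}<1$, then $\langle\hat X_w,X^t\rangle\to0$ for every choice of weights and every $t$.*

LOWEMS therefore needs at least $\rho_{\rm opt}/\rho_{\rm avg}$ times the optimal number of samples before it correlates with the signal at all.

## 4 An algorithm based on a joint eigenvalue problem

We first describe the algorithm for a known core. It uses a constant $\theta<1$ close to one, and outputs subspaces $L_i\subset\mathbb R^{n_i}$ of bounded dimension, with orthogonal projections $P_i$.

**Reserved observations.** For each $t$, set aside a fixed number of batches of $\lceil m_t/\sqrt n\rceil$ observations. Suppose that $\|B\|_F=1$ and that $B$ is independent of a batch. Then the batch average of $y\langle A,B\rangle$ has mean $\langle X^t,B\rangle$ and variance $O(n^{-1/2})$, in both settings. A fresh batch thus gives the projection of $X^t$ onto any subspace of bounded dimension, up to $o(1)$. Our final estimate is the resulting approximation of $P_1X^tP_2$, projected onto the Frobenius ball of radius $R$.

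**Spectral step.** The input consists of $\lambda$ and matrices $Y^t\approx\sqrt{\lambda_t}X^t+\text{noise}$. On pairs $h\in\mathbb R^{n_1\times k}\oplus\mathbb R^{n_2\times k}$, define a symmetric operator by
$$\langle h,H_Yh\rangle=\|h\|_F^2+\sum_t\lambda_t\big(\nu_2\|h_1C_t\|_F^2+\nu_1\|h_2C_t^T\|_F^2\big)-2\sum_t\sqrt{\lambda_t}\,\langle Y^t,h_1C_th_2^T\rangle. \tag{7}$$
Compute its $2k^2$ lowest eigenvectors. Let $L_i$ be the span of the columns of their $i$th components.

**Matrix completion.** Keep a fraction $\theta$ of the observations, say $m_t'$ at time $t$. Apply the spectral step once, with parameter $\theta\lambda$ and $Y^t=\mathcal A^{t*}(y^t)/(\sigma_t\sqrt{nm_t'})$.

**Matrix sensing.** Precompute
$$\tau_t^{(0)}=\sigma_t^2+\|C_t\|_F^2,\qquad \lambda_t^{(j)}=\alpha_t/\tau_t^{(j)},\qquad \tau_t^{(j+1)}=\sigma_t^2+\mathcal E_t(\theta\lambda^{(j)}). \tag{8}$$
The following is done for all $t$ in parallel, so we drop that index. Put $\Delta_j=\lambda^{(j)}-\lambda^{(j-1)}$ with $\lambda^{(-1)}=0$, and $\beta_j=(\tau^{(j-1)}-\tau^{(j)})^{1/2}$. Start with $S_0=\{0\}$ and $v_0=y/\|y\|_2$. For $j=0,\dots,J$:

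1. If $j\ge1$, take a matrix space of bounded dimension that contains $S_{j-1}$, all matrices $P_1BP_2$ from the previous round, and at least two directions orthogonal to $S_{j-1}$. Using a fresh batch, choose a unit $s_j\perp S_{j-1}$ in it whose estimated inner product with $X$ is closest to $\beta_j$. Let $S_j=\operatorname{span}(s_1,\dots,s_j)$. Let $v_j$ be the normalized component of $-\mathcal A(s_j)$ orthogonal to $v_0,\dots,v_{j-1}$.
2. Form $M_j=n^{-1/2}P_{S_j}^\perp\mathcal A^*(v_j)+\sqrt{\Delta_j}\sum_{i=1}^j\beta_is_i$.
3. Apply the spectral step with parameter $\theta\lambda^{(j)}$ to
$$Y=\sqrt{\theta/\lambda^{(j)}}\sum_{i\le j}\sqrt{\Delta_i}\,M_i+\sqrt{1-\theta}\,\tilde Z,$$
where $\tilde Z$ has fresh $\mathcal N(0,1/n)$ entries.

**Unknown dynamics.** Run the algorithm for each core in a finite list, and use the sums of the resulting subspaces. The list depends on the fixed parameters and on $\varepsilon$, but not on $n$ or the trajectory. It can be very long, and is unnecessary when a dynamic model supplies the core.

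## 5 Examples

### 5.1 A fixed column space

Let $X^t=U_0(V^t)^T$ as in [20], with $m$ measurements per step. If $[V^1\cdots V^d]$ has full column rank, as it does for a Gaussian random walk, then (5) reads
$$m>rn_2+rn_1/d .$$

Suppose now that $U_0$ is orthonormal and $(V^s)^TV^t=\phi^{|s-t|}I$ with $0\le\phi<1$. Then $\rho_{\rm opt}^2=\sum_{s,t}\phi^{2|s-t|}\ge d$, whereas $\rho_{\rm avg}\le(1+\phi)/(1-\phi)$. The factor lost by LOWEMS therefore grows at least like $\sqrt d$.

We do not use the error bounds of [20], and its sensing bound needs a correction. In that paper's normalization, with unit variances and $n_1=n_2$, [20, Theorem 3.4] with the weights [20, (8)] gives squared error $O(nr/\log d)$. But reveal $U_0$ and $V^{d-1}$, and take $m\ge nr$. With high probability, the last Gaussian increment is then seen through a linear map of norm at most $3$. Its posterior covariance is at least $I/10$, so every estimator has squared error of order at least $nr$, for every $d$.

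### 5.2 Two moving subspaces

Let $X^t=U^t(V^t)^T$, where the factors are generic trigonometric polynomials of period $d$ with $K\le d$ coefficients each. Then $f(T)=r(\nu_1+\nu_2)\min(|T|,K)$, and (5) becomes $dm>Kr(n_1+n_2)$. Efficient recovery holds down to the parameter count, even when each step supplies only a small fraction of $n$ measurements.

Next let $(U^s)^TU^t=(V^s)^TV^t=\phi^{|s-t|}I$ with $\phi=e^{-\delta}$. Then $\rho_{\rm opt}\to\coth\delta$ as $d\to\infty$. By Cauchy–Schwarz, $\rho_{\rm avg}\le\max_x\sum_tg_t^4$, where $g_t=\|(U^t)^Tx\|_2$ and $\|x\|_2=1$.

Extend $(U^t)$ to $t\in\mathbb Z$ in a Hilbert space. Bessel's inequality for its innovations gives
$$(1-\phi)^2\sum_t g_t^2+\phi\sum_t(g_{t+1}-g_t)^2\le1-\phi^2 .$$
The linear interpolant $g$ with mesh $\delta$ thus has $\int(g^2+g'^2)\le2+O(\delta)$. Sz.-Nagy's inequality $\int g^4\le3^{-1/2}\|g\|_{L^2}^3\|g'\|_{L^2}$ [18] then gives $\delta\rho_{\rm avg}\le3/4+o(1)$. In the limit of slow drift, LOWEMS needs at least $4/3$ times the optimal number of samples.

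## 6 Conclusion

We have found the exact error of dynamic low-rank matrix recovery for arbitrary trajectories, and shown that neither unlimited computation nor knowledge of the dynamics can improve on a polynomial-time estimator. The results keep $d$ and $r$ fixed as $n$ grows, and treat completion only under (6). Growing horizons and low-noise completion are not covered.

## References

[1] A. Bandeira, M. Boedihardjo, R. van Handel. Matrix concentration inequalities and free probability. *Invent. Math.*, 2023.

[2] A. Bandeira, G. Cipolloni, D. Schröder, R. van Handel. Matrix concentration inequalities and free probability II. Preprint, 2024.

[3] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

[4] H.-B. Chen, J.-C. Mourrat, J. Xia. Statistical inference of finite-rank tensors. *Ann. H. Lebesgue*, 2022.

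[5] Z. Chen, Y. Yang, F. Yao. Dynamic matrix recovery. *J. Amer. Statist. Assoc.*, 2024.

[6] Y. Deshpande, A. Montanari. Information-theoretically optimal sparse PCA. *ISIT*, 2014.

[7] M. Duarte, M. Wakin, D. Baron, S. Sarvotham, R. Baraniuk. Measurement bounds for sparse signal ensembles via graphical models. *IEEE Trans. Inf. Theory*, 2013.

[8] A. Ghasemian, P. Zhang, A. Clauset, C. Moore, L. Peel. Detectability thresholds and optimal algorithms for community structure in dynamic networks. arXiv:1506.06179.

[9] D. Guo, S. Shamai, S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.

[10] Y. Koren. Collaborative filtering with temporal dynamics. *Comm. ACM*, 2010.

[11] F. Lehner. Computing norms of free operators with matrix coefficients. *Amer. J. Math.*, 1999.

[12] C. Metzler, A. Maleki, R. Baraniuk. From denoising to compressed sensing. *IEEE Trans. Inf. Theory*, 2016.

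[13] A. Montanari, D. Tse. Analysis of belief propagation for non-linear problems: the example of CDMA. *ITW*, 2006.

[14] G. Reeves. Information-theoretic limits for the matrix tensor product. *IEEE J. Sel. Areas Inf. Theory*, 2020.

[15] E. Romanov, M. Gavish. Near-optimal matrix recovery from random linear measurements. *PNAS*, 2018.

[16] A. Saade, F. Krzakala, L. Zdeborová. Matrix completion from fewer entries: spectral detectability and rank estimation. *NIPS*, 2015.

[17] C. Schülke, P. Schniter, L. Zdeborová. Phase diagram of matrix compressed sensing. *Phys. Rev. E*, 2016.

[18] B. Sz.-Nagy. Über Integralungleichungen zwischen einer Funktion und ihrer Ableitung. *Acta Sci. Math.*, 1941.

[19] C. Wang, Y. Eldar, Y. M. Lu. Subspace estimation from incomplete observations: a high-dimensional analysis. arXiv:1805.06834.

[20] L. Xu, M. Davenport. Dynamic matrix recovery from incomplete observations under an exact low-rank constraint. *NIPS*, 2016.

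[21] Y. Xu, A. Maillard, L. Zdeborová, F. Krzakala. Fundamental limits of matrix sensing: exact asymptotics, universality, and applications. arXiv:2503.14121.

[22] X. Yang, S. Sen, Y. M. Lu. Sharp spectral thresholds for multi-view spiked Wigner models. Preprint, 2026.

## A Proof of Proposition 3.1

The lower bounds need an extra parameter $b\ge0$. We replace (2) by
$$(I-Q)^{-1}=(1+b)I+\mathcal S[Q], \tag{9}$$
and define $\mathcal E$, (4) and (8) accordingly.

The map $\Phi(Q)=I-((1+b)I+\mathcal S[Q])^{-1}$ is monotone. Its iterates from $I$ decrease to the largest solution $Q$. This solution dominates every subsolution $0\preceq Q'\preceq\Phi(Q')$ and is nondecreasing in $(\lambda,b)$. Write
$$G=I-Q,\qquad \Sigma=\mathcal S[Q]=QG^{-1}-bI,\qquad \mathcal T[M]=G\,\mathcal S[M]\,G .$$

Call a pair of subspaces $(F_1,F_2)$ *invariant* if $C_tF_2\subseteq F_1$ and $C_t^TF_1\subseteq F_2$ for all $t$. Orthogonal complements of invariant pairs are invariant. Hence the core splits into minimal invariant blocks, and $Q$ is block diagonal.

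In each block, let $\kappa$ be the spectral radius of $\mathcal S$. It is monotone and homogeneous of degree one in $\lambda$. Call $(\lambda,b)$ *regular* if $b>0$ or if no block has $\kappa=1$.

**Lemma A.1.** *$Q$ is continuous in $(\lambda,b)$, and also in $C$ when $b>0$. For $b=0$, a block of $Q$ is positive definite if $\kappa>1$ and zero otherwise. At regular parameters, $\mathcal T$ has spectral radius less than one, and some $\Gamma\succ0$ satisfies*
$$\Gamma^{-1}+\mathcal S[\Gamma]\prec(1+b)I+\mathcal S[I]. \tag{10}$$

*Proof.* Work in one block. If $b>0$, then $Q\succ0$. If $b=0$, then $Q$ and $\mathcal S[Q]$ have the same ranges. These form an invariant pair, so $Q=0$ or $Q\succ0$. In the second case $\mathcal S[Q]\succ Q$, so $\kappa>1$. Conversely, if $\kappa>1$, the Perron–Frobenius theorem for cones gives a nonzero $M\succeq0$ with $\mathcal S[M]=\kappa M$. A small multiple of $M$ is a subsolution, so $Q\ne0$.

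Limits of solutions are solutions. If $Q\succ0$ and $0<s<1$, then $sQ\prec\Phi(sQ)$, and this persists under small perturbations. These two facts give continuity.

If $Q\succ0$, then $\mathcal T[Q]\preceq GQ\prec Q$. Inequality (10) then holds with $\Gamma=I$ when $b>0$, and with $\Gamma=I-Q/2$ when $b=0$. If $Q=0$ and $\kappa<1$, then $M=\sum_{p\ge0}\mathcal S^p[I]$ satisfies $\mathcal T[M]=M-I$, and (10) holds with $\Gamma=I+\varepsilon M$ for small $\varepsilon$. Taking direct sums, the positive map $\mathcal T$ sends a positive definite pair strictly below itself. Its spectral radius is therefore less than one. ∎

Define
$$\Psi(\lambda,b)=\operatorname{Tr}\big((1+b)G-\log G-I\big)+\sum_t\lambda_t\mathcal E_t .$$
Equation (9) says that this expression is stationary in $G$. For $b>0$, Lemma A.1 and the implicit function theorem show that $Q$ is smooth. Hence
$$\partial_{\lambda_t}\Psi=\mathcal E_t,\qquad \partial_b\Psi=\operatorname{Tr}G. \tag{11}$$
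By continuity, (11) extends to $b=0$.

**Lemma A.2.** *$\Psi$ is convex in $\log\lambda$.*

*Proof.* By continuity we may assume $b>0$. Move along $\lambda_te^{ux_t}$, and let $D$ be the derivative of $Q$ at $u=0$. We must show that
$$\Psi''=\sum_t\lambda_t\Big(x_t^2\mathcal E_t-x_t\operatorname{tr}(D_1C_tQ_2C_t^T+Q_1C_tD_2C_t^T)\Big)\ge0 .$$
Put $B_t=D_2+x_tQ_2$ and $M=GQ$. Differentiating (9) gives $G_1^{-1}D_1G_1^{-1}=\nu_2\sum_t\lambda_tC_tB_tC_t^T$. The matrix
$$\nu_2\sum_t\lambda_t\begin{pmatrix}C_tQ_2C_t^T&C_tB_tC_t^T\\ C_tB_tC_t^T&C_tB_tQ_2^{-1}B_tC_t^T\end{pmatrix}$$
is positive semidefinite. It remains so when its upper left block $\Sigma_1$ is increased to $Q_1G_1^{-1}$. Taking the Schur complement yields
$$G_1^{-1}D_1M_1^{-1}D_1G_1^{-1}\preceq\nu_2\sum_t\lambda_tC_tB_tQ_2^{-1}B_tC_t^T .$$
Take the trace against $M_1$, and use $G_1^{-1}M_1G_1^{-1}\succeq\Sigma_1$ on the left. This gives
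$$\sum_t\lambda_t\|M_1^{-1/2}D_1C_tQ_2^{1/2}\|_F^2\le\sum_t\lambda_t\|M_1^{1/2}C_tB_tQ_2^{-1/2}\|_F^2. \tag{12}$$

Now work in eigenbases of $G_1$ and $G_2$. For an index triple $(t,i,j)$, let $g=(G_1)_{ii}$, $g'=(G_2)_{jj}$, $q=1-g$ and $q'=1-g'$. All four lie in $(0,1)$. Let $\eta,\eta',\chi$ be the $(i,j)$ entries of $M_1^{-1}D_1C_t$, $C_tD_2M_2^{-1}$ and $x_tC_t$, respectively. Write $\langle\cdot\rangle$ for the sum over triples with weights $\lambda_tqq'$.

Inequality (12) and its counterpart with the two sides exchanged become
$$\langle g\eta^2-g(g'\eta'+\chi)^2\rangle\le0,\qquad \langle g'\eta'^2-g'(g\eta+\chi)^2\rangle\le0 .$$
Also,
$$\Psi''=\Big\langle\Big(\frac1{qq'}-1\Big)\chi^2-(g\eta+g'\eta')\chi\Big\rangle .$$
Adding the two nonpositive quantities to $2\Psi''$ shows that $2\Psi''\ge\langle F\rangle$, where
$$F=(1-gg')(g\eta^2+g'\eta'^2)-2\chi\big(g(1+g')\eta+g'(1+g)\eta'\big)+\Big(\frac2{qq'}-2-g-g'\Big)\chi^2 .$$
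Minimizing over $\eta$ and $\eta'$ gives
$$F\ge2\chi^2\Big(\frac1{(1-g)(1-g')}-\frac{(1+g)(1+g')}{1-gg'}\Big).$$
This is nonnegative because $(1-g^2)(1-g'^2)\le(1-gg')^2\le1-gg'$. ∎

*Proof of Proposition 3.1.* (a) For $b>0$, $\Psi$ is continuous in $C$. By (11) it is uniformly Lipschitz in $b$, so it is also continuous in $C$ at $b=0$. When differentiable convex functions converge to a differentiable limit, their gradients converge locally uniformly. Thus $\mathcal E$ is jointly continuous.

The completely positive map $\Lambda[M]=\sum_t\lambda_tC_tMC_t^T$ has matrix $\sum_t\lambda_tC_t\otimes C_t$, and $\mathcal S^2=(\Lambda\Lambda^*,\Lambda^*\Lambda)$. The spectral radius of a completely positive map is the growth rate of its iterates on $I$. Since $I$ is block diagonal, the largest $\kappa$ equals $\|\sum_t\lambda_tC_t\otimes C_t\|_2$. Lemma A.1 now gives the threshold.

(b) The first claim is (11) together with Lemma A.2. Solutions of (4) are critical points of
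$$\Psi+\sum_t(\sigma_t^2\lambda_t-\alpha_t\log\lambda_t),$$
which is strictly convex in $\log\lambda$. So there is at most one. For $\theta=1$, the sequence $\lambda^{(j)}$ in (8) is nondecreasing and bounded, and its limit is a solution. ∎

The same proof applies for every $b\ge0$. It also shows that $\lambda^*$ is nondecreasing in $(\alpha,b)$. By uniqueness, $\lambda^*$ is continuous in $(\alpha,b,C)$.

## B Analysis of the spectral step

Call $Z=(Z_1,\dots,Z_d)$ *admissible* if all entries are independent centered Gaussians whose variances satisfy two conditions:

- every variance is at most $\delta_n=o(\log^{-3}n)$;
- in each $Z_t$, their row sums tend uniformly to $\nu_2$ and their column sums to $\nu_1$.

We use [1, Theorem 2.1] combined with Lehner's formula [11], in the following form. Let $B=B_0+\sum_jg_jB_j$ be a symmetric $N\times N$ matrix, with the $g_j$ i.i.d. standard normal. Let $s^2=\|\sum_{j\ge1}B_j^2\|_2$, and let $v^2$ be the operator norm of the covariance matrix of the entries of $B$. Then, for a universal constant $K$ and with probability at least $1-e^{-u^2}$,
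$$\lambda_{\max}(B)\le\inf_{\Gamma\succ0}\lambda_{\max}\Big(B_0+\Gamma^{-1}+\sum_{j\ge1}B_j\Gamma B_j\Big)+K\big(\sqrt{vs}\,\log^{3/4}N+vu\big). \tag{13}$$
In particular, all moments of $\|Z_t\|_2$ are bounded for admissible noise.

Let pairs of $k\times k$ matrices act on $h$ by right multiplication. After adding $b\|h\|_F^2$ to (7), we have
$$H_Y=(1+b)I+\mathcal S[I]-\mathcal N_Y,\qquad \mathcal N_Yh=\sum_t\sqrt{\lambda_t}\,\big(Y^th_2C_t^T,\ (Y^t)^Th_1C_t\big).$$

**Lemma B.1.** *Let $(\lambda,b)$ be regular and $Z$ admissible. For some $c>0$, $H_Z\succeq cI$ with probability tending to one. Let $\xi,\xi'$ be deterministic and bounded, with $\xi_i^T\xi_i\to\nu_i\Xi_i$. Then $h=H_Z^{-1}\xi$ satisfies*
$$\xi_i'^Th_i=\xi_i'^T\xi_iG_i+o(1),\qquad h_i^Th_i\to\nu_iN_i,$$
*where $N$ is the unique solution of $N=G\Xi G+\mathcal T[N]$.*

*Proof.* We have $\mathbb E[\mathcal N_Z\Gamma\mathcal N_Z]=\mathcal S[\Gamma]+o(1)$. Apply (13) to $-H_Z$, for which $s=O(1)$ and $v^2=O(\delta_n)$. The first claim then follows from (10).

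*Moments.* Let $p(Z)$ be an alternating word in the $Z_t$ and their transposes. By sign symmetry, $\mathbb Ep(Z)$ is zero for odd length and diagonal for even length.

Expand a diagonal entry by Wick's formula. Each pairing contributes a sum of products of variances over the labelings of a connected rooted graph. This graph is a tree exactly for noncrossing pairings. In that case, summing out the leaves gives a product of factors $\nu_i+o(1)$. Otherwise, an edge outside a spanning tree makes the contribution $O(\delta_n)$. Moreover, the Gaussian Poincaré inequality gives $\operatorname{Var}\langle x',p(Z)x\rangle=O(\delta_n)$ for bounded $x,x'$.

*The limit space.* Pass to a subsequence along which the Gram matrices of the columns of $\xi_i,\xi_i'$ converge. Realize the limits in Euclidean spaces $\mathbb F_i$. Form the Fock spaces
$$\mathbb H_i=\mathbb F_i\oplus\bigoplus_t\ell_{it}\mathbb H_{3-i},$$
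where $\ell_{it}$ is $\sqrt{\nu_i}$ times an isometry, and put $z_t=\ell_{1t}+\ell_{2t}^*$.

The relations $\ell_{is}^*\ell_{it}=\nu_i\mathbf 1_{s=t}I$ and $\ell_{it}^*\mathbb F_i=0$ produce the same sum over noncrossing pairings. Hence inner products among words in $Z$ applied to these columns converge to the corresponding inner products for $z$.

*The resolvent.* Define $\mathcal Lh=\sum_t\sqrt{\lambda_t}(\ell_{1t}h_2C_t^T,\ \ell_{2t}h_1C_t)$. Then
$$\mathcal L^*G\mathcal L=\mathcal S[G],\qquad H_z=G^{-1}+\mathcal S[G]-\mathcal L-\mathcal L^* .$$
Consider the series $h^\infty=\sum_{p\ge0}(G\mathcal L)^pG\xi$. Different terms have mutually orthogonal columns, and the Gram matrices of term $p$ are $\nu_i\mathcal T^p[G\Xi G]_i$. By Lemma A.1 the series converges, and it has the inner products in the statement.

It satisfies $G^{-1}h^\infty=\xi+\mathcal Lh^\infty$, and therefore $\mathcal L^*h^\infty=\mathcal S[G]h^\infty$. It follows that $H_zh^\infty=\xi$.

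Each truncation of the series is a combination of words in $z$ applied to the columns of $\xi$. Evaluate it at $Z$ instead. This gives an approximate solution of $H_Zh=\xi$ whose limiting residual is arbitrarily small. Since $H_Z\succeq cI$, the lemma follows. ∎

Let $W=(\sqrt{\nu_1}U,\sqrt{\nu_2}V)$, so that $X^t=W_1C_tW_2^T$. When $b>0$, the algorithm also receives a *hint*
$$\zeta=\sqrt b\,W+W',$$
where $W'$ has independent $\mathcal N(0,1/n)$ entries. Let $\Pi$ project onto the $2k^2$ lowest eigenvectors of $H_Y$. The spectral step then adds the columns of $H_Y^{-1}(I-\Pi)\zeta$ to the spaces $L_i$, with the inverse taken on the range of $I-\Pi$. Hints are used only to prove the lower bounds.

**Lemma B.2.** *Let $(\lambda,b)$ be regular, and let $Z$ be admissible and independent of $\zeta$. Suppose that $\|Y^t-\sqrt{\lambda_t}UC_tV^T-Z_t\|_2\to0$ for all $t$. Then the spectral step gives*
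$$U^TP_1U\succeq Q_1-o(1)I,\qquad V^TP_2V\succeq Q_2-o(1)I .$$
*In particular, $\|X^t-P_1X^tP_2\|_F^2\le\mathcal E_t+o(1)$.*

*Proof.* Take $\xi=W\Sigma+\sqrt b\,\zeta=WQG^{-1}+\sqrt b\,W'$ and $h=H_Z^{-1}\xi$. Here $\Xi=Q^2G^{-2}+bI$, and $G\Xi G+\mathcal T[Q]=Q^2+GQ=Q$. Lemma B.1, applied conditionally on $W'$, gives
$$W_i^Th_i\to\nu_iQ_i,\qquad h_i^Th_i\to\nu_iQ_i .$$
The signal part of $\mathcal N_Y$ therefore maps $h$ to $W\Sigma+o(1)$. Thus $H_Yh=\sqrt b\,\zeta+o(1)$.

The signal part has rank at most $2k^2$, so $H_Y\succeq c/2$ on the range of $I-\Pi$ with probability tending to one. Hence
$$(I-\Pi)h=\sqrt b\,H_Y^{-1}(I-\Pi)\zeta+o(1),$$
and the columns of $h_i$ lie within $o(1)$ of $L_i$. Consequently,
$$W_i^T(I-P_i)W_i\preceq(W_i-h_i)^T(W_i-h_i)+o(1)I=\nu_iG_i+o(1).$$
The last assertion follows from Pythagoras and (3). ∎

## C Proof of the upper bounds in Theorems 3.2 and 3.4

Let $Q^*$ be $Q(\lambda^*,b)$ for sensing and $Q(\lambda,b)$ for completion.

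**Lemma C.1.** *Fix $C$, $b\ge0$ and $\varepsilon>0$. There are $\theta$ and $J$ with the following property. For every sequence of trajectories whose cores tend to $C$, assumed flat in the completion setting, the algorithm designed for $C$ gives*
$$U^TP_1U\succeq Q_1^*-\varepsilon I,\qquad V^TP_2V\succeq Q_2^*-\varepsilon I$$
*with probability tending to one.*

*Proof for completion.* Choose $\theta$ so that $(\theta\lambda,b)$ is regular and $Q(\theta\lambda,b)$ is within $\varepsilon/2$ of $Q^*$. Fix $t$, and let $\Omega$ be the matrix that counts the $m$ retained samples at each position. For every fixed matrix $B$, the matrix Bernstein inequality gives, with probability tending to one,
$$\Big\|\frac{n^2}m\,\Omega\circ B-B\Big\|_2=O\Big(n\|B\|_\infty\sqrt{\frac{n\log n}m}\Big). \tag{14}$$
By (6) and flatness, the signal part of $Y^t$ is $\sqrt{\theta\lambda_t}X^t+o(1)$ in operator norm.

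Given $\Omega$, the noise entries are independent Gaussians with variances $n\Omega_{ij}/m$. By Chernoff bounds, these are $O(1/n+n\log n/m)$ and have the required row and column sums. Lemma B.2 applies.

*Proof for sensing.* By Appendix A, we can choose $J$ and then $\theta$ near one so that $Q(\theta\lambda^{(J)},b)$ is within $\varepsilon/2$ of $Q^*$. Each $\lambda^{(j)}$ is nondecreasing in $\theta$, so each nonzero $\kappa(\theta\lambda^{(j)})$ is strictly increasing in $\theta$. After excluding finitely many values of $\theta$, all parameters used are regular.

Fix $t$. View $X^t$ as a vector $x$ and $\mathcal A^t$ as a matrix $A$ with $m$ rows. Put $x_j=P_{S_j}^\perp x$ and $\tau_j=\sigma^2+\|x_j\|^2$. Let $B_j$ be the block of $A$ that maps $S_j^\perp$ to $\{v_0,\dots,v_j\}^\perp$. We prove three statements by induction on $j$.

1. $\tau_j\to\tau^{(j)}$, and $\langle x,s_i\rangle\to\beta_i$ for $1\le i\le j$.
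2. Given everything used through round $j$, the rows of $B_j$ are i.i.d. $\mathcal N(0,K_j)$, where $K_j=P_{S_j}^\perp-x_jx_j^T/\tau_j$. These blocks are conditionally independent across $t$.
3. $M_i=\sqrt{\Delta_i}\,x+Z^{(i)}+o(1)$ in Frobenius norm for $i\le j$. The $Z^{(i)}$ have i.i.d. $\mathcal N(0,1/n)$ entries, and are independent across $i$ and $t$ and of the hint.

Given $y$, row $l$ of $A$ has law $\mathcal N(y_lx/\tau_0,K_0)$. So $A^Tv_0$ has law $\mathcal N(c_0x,K_0)$, where $c_0=\|y\|_2/\tau_0$ and $c_0^2/n\to\Delta_0$. The rows orthogonal to $v_0$ are centered and independent of it. This gives statements 1 and 2 for $j=0$.

Let $j\ge1$. By statement 3, Lemma B.2 applies in round $j-1$. The space used in step 1 is therefore within squared distance $\tau^{(j)}-\sigma^2+o(1)$ of $x$. The projection of $x$ onto its part orthogonal to $S_{j-1}$ thus has norm at least $\beta_j-o(1)$. That part has dimension at least two, so the chosen $s_j$ satisfies $\beta:=\langle x,s_j\rangle\to\beta_j$. Since $\tau_j=\tau_{j-1}-\beta^2$, statement 1 follows.

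The entries of $a=B_{j-1}s_j$ are conditionally i.i.d. $\mathcal N(0,\tau_j/\tau_{j-1})$. By Gaussian regression, given $a$, row $l$ of $B_{j-1}P_{S_j}^\perp$ has law $\mathcal N(-a_l\beta x_j/\tau_j,K_j)$. Since $v_j=-a/\|a\|_2$, we obtain
$$P_{S_j}^\perp A^Tv_j\sim\mathcal N(c_jx_j,K_j),\qquad \frac{c_j}{\sqrt n}=\frac{\|a\|_2\,\beta}{\sqrt n\,\tau_j}\to\Big(\frac{\alpha\beta_j^2}{\tau^{(j)}\tau^{(j-1)}}\Big)^{1/2}=\sqrt{\Delta_j}.$$
The rows orthogonal to $v_j$ are centered and independent of this vector, which gives statement 2.

For every $j\ge0$, the matrix $I-K_j$ is positive semidefinite with trace at most $j+1$. In the analysis, add to the noise of $P_{S_j}^\perp A^Tv_j$ an independent Gaussian vector with this covariance. The sum is standard Gaussian and independent of the past, and the added vector is $o(1)$ after division by $\sqrt n$. Since $x_j+\sum_{i\le j}\beta_is_i=x+o(1)$, statement 3 follows.

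Applying Lemma B.2 in round $J$ completes the proof. ∎

*Proof of part (ii) of both theorems.* Each core $C$ has a neighborhood on which its algorithm, with $b=0$, achieves
$$\|X^t-P_1X^tP_2\|_F^2\le E_t(C)+\varepsilon\quad\text{for all }t$$
with probability at least $1-\varepsilon$, for all large $n$. Otherwise some sequence of trajectories with cores tending to $C$ would contradict Lemma C.1.

Shrink the neighborhoods so that each $E_t$ varies by at most $\varepsilon$ on them. The set of cores is compact, so finitely many neighborhoods cover it. Their centers form the list in Section 4.

Enlarging the spaces $L_i$ can only reduce the error. A final reserved batch estimates $P_1X^tP_2$ up to $o(1)$. Projection onto the ball does not increase the loss and bounds it by $4R^2$. Rescaling $\varepsilon$ proves (ii). ∎

## D Proof of the lower bounds in Theorems 3.2 and 3.4

By compactness and continuity, it suffices to consider cores tending to a fixed $C$. Let $U,V$ be uniformly random. Consider the experiment with $\lfloor\gamma m_t\rfloor$ observations at time $t$, where $0<\gamma\le2$, and a hint of strength $b$.

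*The predicted information.* Put $\psi_t(x)=\alpha_t\log(1+x/\sigma_t^2)$ for sensing and $\psi_t(x)=\lambda_tx$ for completion. The predicted errors $E_t(\gamma,b)$ and the pair $G(\gamma,b)$ are those at the parameter $\lambda_t^*=\gamma\psi_t'(E_t)$. Define
$$\mathcal J(\gamma,b)=\Psi(\lambda^*,b)+\sum_t\big(\gamma\psi_t(E_t)-\lambda_t^*E_t\big).$$
Both $\lambda^*$ and $E$ are continuous and monotone in $\gamma$ and $b$. The chain rule for Stieltjes integrals and (11) therefore give
$$\mathcal J(2,B)=\int_0^2\sum_t\psi_t(E_t(\gamma,0))\,d\gamma+\int_0^B\operatorname{Tr}G(2,b)\,db. \tag{15}$$
As $B\to\infty$, $\lambda^*$ stays bounded and $(1+B)G\to I$. Hence
$$\mathcal J(2,B)-\operatorname{Tr}I\cdot\log(1+B)\to0. \tag{16}$$

*The true errors.* Let $e_{t,n}(\gamma)$ be the minimum mean squared error for $X^t$ without a hint. Let $e_n'(b)$ be that for $W$ at $\gamma=2$ with a hint of strength $b$. Lemma C.1 implies
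$$\limsup_ne_{t,n}(\gamma)\le E_t(\gamma,0),\qquad \limsup_ne_n'(b)\le\operatorname{Tr}G(2,b)\quad(b>0). \tag{17}$$
For the second bound, split the hint into independent hints of strengths $b'$ and $b-b'$. Run the algorithm with the first. Use the second to estimate $P_iW_i$ up to $o(1)$, and let $b'\uparrow b$.

*Upper bound on the information.* Let $\mathcal I_n$ be the mutual information between $W$ and all the data at $(\gamma,b)=(2,B)$. Reveal observation $j$ of time $t$ at the moment $\gamma=j/m_t$.

Both ensembles satisfy $\mathbb E\langle A,X\rangle^2=\|X\|_F^2$. By the Gaussian maximum entropy bound, each observation therefore adds at most $\frac12\log(1+e/\sigma_t^2)$, where $e$ is the current minimum error for $X^t$. Then reveal the hint and apply the I-MMSE identity [9]. This gives
$$\frac2n\mathcal I_n\le\int_0^2\sum_t\psi_t(e_{t,n}(\gamma))\,d\gamma+\int_0^Be_n'(b)\,db+o(1). \tag{18}$$

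*Lower bound on the information.* We have $\mathcal I_n\ge I(W;\zeta)$. Let $\mu$ be the law with i.i.d. $\mathcal N(0,(1+B)/n)$ entries. A direct computation gives
$$I(W;\zeta)=\tfrac n2\operatorname{Tr}I\cdot\log(1+B)-\operatorname{KL}(P_\zeta\|\mu).$$
Couple $W$ to a pair $W^g$ with i.i.d. $\mathcal N(0,1/n)$ entries through the polar decomposition. By convexity, the divergence is at most $\frac{nB}2\mathbb E\|W-W^g\|_F^2=o(n)$.

*Conclusion.* Combine this bound with (15), (17) and (18). Letting $B\to\infty$ and using (16), we get
$$\liminf_n\int_0^2\sum_t\big[\psi_t(e_{t,n}(\gamma))-\psi_t(E_t(\gamma,0))\big]\,d\gamma\ge0. \tag{19}$$
Each bracket is bounded and has nonpositive limit superior, by (17).

Suppose that $e_{t,n}(1)\le E_t(1,0)-\delta$ along a subsequence, for some $\delta>0$. The function $e_{t,n}$ is nonincreasing and $E_t$ is continuous. So the $t$th bracket stays below a negative constant on a fixed interval to the right of $1$. By the reverse Fatou lemma, this contradicts (19). Hence $e_{t,n}(1)\to E_t(1,0)$, which is part (i). ∎

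## E Proof of Corollary 3.3

(a) If the norm is at most one, then $\lambda^{(0)}$ solves (4) with trivial error, by Proposition 3.1(a). Otherwise $\lambda^*\ge\lambda^{(0)}$ gives nontrivial error.

(b) Discard the zero blocks of the core, so that $\operatorname{Tr}I=f([d])$. We first show that, uniformly in $\lambda$,
$$\Psi(\lambda,0)=\operatorname{Tr}\log(I+\mathcal S[I])+O(1). \tag{20}$$
The map $\mathcal T$ is self-adjoint for the inner product $\operatorname{Tr}(G^{-1}MG^{-1}M')$. By Lemma A.1 and continuity, its spectral radius is at most one. Testing on $G$ gives $\operatorname{Tr}(G\mathcal S[G])\le\operatorname{Tr}I$.

The eigenvalues of $G(I+\mathcal S[I])=I+G\mathcal S[G]$ thus lie between $1$ and a constant. Also $\sum_t\lambda_t\mathcal E_t\le\operatorname{Tr}(G\mathcal S[I])=O(1)$. These two facts prove (20).

*Sufficiency.* Assume (5). If some $E_t/\sigma^2$ is unbounded, pass to a sequence along which every $\sigma^2\lambda_t^*$ converges and the set $T$ of indices with limit zero is nonempty. By (4), $\lambda_t^*E_t\to\alpha_t$ for $t\in T$.

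Fix $u>0$ and multiply $\lambda_t^*$ by $e^u$ for $t\in T$. Each eigenvalue of $I+\mathcal S[I]$ grows by a factor of at most $e^u$. The eigenvalues of order $\sigma^{-2}$ change only by $o(\sigma^{-2})$, and their number, weighted by the $\nu_i$, is $f(T^c)$. Lemma A.2 and (20) give
$$u\sum_{t\in T}\alpha_t\le u\big(f([d])-f(T^c)\big)+O(1).$$
For large $u$, this contradicts (5).

*Necessity.* Suppose that all $E_t\to0$ along a sequence. Then $G\to0$, because $E_t$ dominates both $\operatorname{tr}(G_1C_tC_t^T)$ and $\operatorname{tr}(G_2C_t^TC_t)$. For any $T$, split $\Sigma=\Sigma_T+\Sigma_{T^c}$ according to the time index. Then
$$\sum_{t\in T}\alpha_t\ge\sum_{t\in T}\lambda_t^*E_t\ge\operatorname{Tr}(G\Sigma_T)=\operatorname{Tr}(I-G)-\operatorname{Tr}(G\Sigma_{T^c}).$$
The eigenvalues of $G\Sigma_{T^c}$ lie in $[0,1]$, so the last trace is at most $f(T^c)$. Hence no inequality in (5) is strictly reversed. ∎

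## F Proof of Theorem 3.5

Apply (14) to the all-ones matrix, and use the nuclear norm bound $\|X\circ X\|_*\le r\|X\|_\infty\|X\|_F$. Uniformly over feasible $X$, this gives
$$\|\mathcal A^t(X)\|_2^2/m=\|X\|_F^2+o(1)\|X\|_F .$$
After dividing by $m$ and dropping a constant, the LOWEMS objective is therefore
$$\|X\|_F^2-2c\langle Z+S,X\rangle+o(1)\|X\|_F .$$
Here $c=\|w\|_2/\sqrt\lambda$, the noise $Z$ is admissible given the sample positions, and $S=c^{-1}\sum_tw_tX^t$. By assumption, $\|S\|_2\le\sqrt{\lambda\rho_{\rm avg}}<1$.

*A lower bound on the objective.* Use Lemma B.1 with one time step, scalar core $1$, $b=0$ and a parameter less than one, so that $G=I$. The compression of $H_Z^{-1}$ to $\operatorname{col}U\oplus\operatorname{col}V$ then tends to the identity. Hence $H_Z$ dominates $1-o(1)$ times the projection onto that space. Letting the parameter increase to one gives, uniformly over bounded $x,x'$,
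$$2x^TZx'\le(1+\nu_2)\|x\|_2^2+(1+\nu_1)\|x'\|_2^2-\|U^Tx\|_2^2-\|V^Tx'\|_2^2+o(1).$$
Also $2x^TSx'\le\|S\|_2(\|U^Tx\|_2^2+\|V^Tx'\|_2^2)$.

Put $s_*=\sqrt{(1+\nu_1)(1+\nu_2)}=\sqrt{\nu_1}+\sqrt{\nu_2}$. Rescale $x$ and $x'$ reciprocally to balance the first two terms. For unit vectors and some $c'>0$, this gives
$$x^T(Z+S)x'\le s_*-c'\|U^Tx\|_2^2+o(1).$$
If $X=\sum_{j\le r}s_jx_jx_j'^T$ is a singular value decomposition, the objective is therefore at least
$$-rc^2s_*^2+\sum_j(s_j-cs_*)^2+2cc'\sum_js_j\|U^Tx_j\|_2^2-o(1)\|X\|_F. \tag{21}$$

*A matching feasible point.* By the moment computation in Lemma B.1, $Z$ obeys the Marchenko–Pastur law, whose upper edge for singular values is $s_*$. For $\varepsilon>0$, a positive fraction of its singular values thus exceed $s_*-\varepsilon$.

Project $r$ independent Gaussian vectors onto the corresponding right singular space and normalize them to get $x_j'$. Set $x_j=Zx_j'/\|Zx_j'\|_2$. Both families are asymptotically orthonormal, their entries are $O(\sqrt{\log n/n})$, and $Sx_j'\to0$. So $cs_*\sum_jx_jx_j'^T$ is feasible, with objective at most $-rc^2s_*^2+O(\varepsilon)+o(1)$.

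Since $\varepsilon$ is arbitrary, (21) forces the minimizer to satisfy $s_j\to cs_*$ and $U^Tx_j\to0$. Hence $\langle\hat X_w,X^t\rangle\to0$ for every $t$. ∎
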